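# The synaptic depth of online learning: Permutation symmetry and a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning of a perceptron with $N$ weights when each weight, together with its optimizer state, takes only $L$ values. Kinzel and Urbanczik showed in 1997 that Hebbian learning generalizes from $O(N)$ examples when $L$ is of order $\sqrt N$, and conjectured that no algorithm does so with fewer values. We prove the conjecture for every algorithm that is equivariant under permutations of the input coordinates, and show that it fails without this hypothesis. The class contains SGD and Adam with elementwise rounding, and allows unlimited symmetric computation and global memory. For $n\ge N$ and $L\ge\log^6N$, the overlap with the teacher after $n$ examples is at most of order $(nL)^{1/3}/\sqrt N$. This order is attained whenever $L\ge N^{\Omega(1)}$, where the sample complexity is therefore $\Theta(N+N^{3/2}/L)$. The proof compares the algorithm with a mass-moving process from the problem of maximum overhang.

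# Part 1. Introduction and main results

## 1. Introduction

Models are routinely trained at a higher numerical precision than is needed to store the result [7, 13]. One example says very little about any one weight, and these small pieces of evidence have to be accumulated somewhere. It is natural to ask how much of the extra precision is forced by the learning problem, and how much a better optimizer could save.

Kinzel and Urbanczik [10] gave this question a precise form. A teacher perceptron with $N$ binary weights labels random binary inputs, and a student with state in $\{1,\dots,L\}^N$ sees each example once. They found that the clipped Hebbian rule reaches a stationary overlap $\tanh(\sqrt{2/\pi}\,L/\sqrt N)$ with the teacher. It thus needs a *synaptic depth* $L$ of order $\sqrt N$. For learning from $\alpha N$ examples, they conjectured that "one cannot improve on the scaling, $L=\lambda\sqrt N$, by using a different algorithm."

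Much of the subsequent work concerns particular algorithms, such as binary synapses with hidden states [2] and quantized SGD [11, 12]. Lower bounds for general algorithms have mostly been stated in terms of total memory; see, e.g., [17, 19]. At the scale of a few bits per coordinate, Braverman, Garg and Woodruff [4] proved a logarithmic memory bound for computing majorities in a stream. Wu, Wang and Deng [21] showed that a constant number of bits per coordinate costs a logarithmic factor in Fisher information for Gaussian mean estimation. As we will see, counting total memory cannot detect the scale $\sqrt N$.

The closest results concern a single biased coin, a subject going back to Hellman and Cover [8]. Braverman, Garg and Zamir [5] showed that a clocked automaton with logarithmically many states can find the sign of a bias $\beta$ from $\beta^{-3-\eta}$ tosses. They also showed that polynomially many states are needed with $\beta^{-3+\eta}$ tosses. This bears on rules in which each weight learns in isolation. It does not cover the perceptron algorithm or SGD, where every update depends on all the weights through the prediction.

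We show that the conjecture is decided by symmetry. It holds for every algorithm that treats the input coordinates alike (Theorem 2.2), and it is false for unrestricted algorithms (Proposition 5.1). For symmetric algorithms we also determine the tradeoff between precision and data (Theorem 2.3). Below $\frac12\log_2N$ bits per weight, the number of examples needed doubles with each bit removed, up to factors that are constant when $L\ge N^{\Omega(1)}$. Our lower bound holds for noiseless labels and for logistic or probit noise.

Equivariance has been used to prove other lower bounds in learning [1, 14]. Here it reduces the algorithm's knowledge to $L$ summary statistics, namely the mean teacher weight among the coordinates in each state. Closed equations for summary statistics are a standard tool for online algorithms [3, 18]. The limit theorem of [3] treats a fixed number of statistics under a given update. We need a quantitative comparison for a growing number of statistics, uniformly over all update rules. We then bound the resulting dynamics using the energy argument of Paterson, Peres, Thorup, Winkler and Zwick for stacks of blocks [15]; see also [6].

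We consider binary inputs, presented one at a time and never reused. We leave open the effects of full-precision mini-batches and of several passes.

## 2. Main result

Let the teacher $\theta$ be uniform on $\{\pm1\}^N$. Given $\theta$, the examples $(x_t,y_t)$ are i.i.d., with $x_t$ uniform on $\{\pm1\}^N$, $y_t\in\{\pm1\}$, and
$$\mathbb P(y_t=1\mid x_t,\theta)=\rho\big(\langle\theta,x_t\rangle/\sqrt N\big).$$
The link $\rho:\mathbb R\to[0,1]$ is nondecreasing and satisfies $\rho(s)+\rho(-s)=1$. The noiseless model of [10] has $\rho=(1+\operatorname{sign})/2$.

The learner holds a vector $J_t\in[L]^N$ and a global register $\Gamma_t$ with values in an arbitrary standard Borel space. The register may contain, for instance, a clock and any number of real variables. Permutations act on vectors by permuting coordinates.

**Definition 2.1.** A **symmetric rule with $L$ states** consists of an initial pair $(J_0,\Gamma_0)$, independent of the teacher and the data, and a Markov kernel $\mathsf K$ giving the update
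$$(J_t,\Gamma_t)\sim\mathsf K(J_{t-1},\Gamma_{t-1},x_t,y_t),$$
such that for every permutation $\pi$:

1. $(\pi J_0,\Gamma_0)$ has the same law as $(J_0,\Gamma_0)$;
2. if $(J',\Gamma')\sim\mathsf K(J,\Gamma,x,y)$, then $(\pi J',\Gamma')\sim\mathsf K(\pi J,\Gamma,\pi x,y)$.

After $n$ examples the learner outputs any $\hat\theta=\hat\theta(J_n,\Gamma_n)\in\mathbb R^N$ with $\|\hat\theta\|^2\le N$. Its overlap is $R=\langle\hat\theta,\theta\rangle/N$.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for all $n\ge N$ and $L\ge\log^6N$, every symmetric rule with $L$ states satisfies*
$$(\mathbb E R^2)^{1/2}\le C\,\frac{(nL)^{1/3}}{\sqrt N}.$$
*Moreover, any prediction of the label of a fresh input $x$ from $(J_n,\Gamma_n,x)$ is correct with probability at most $\frac12+C(nL)^{1/3}/\sqrt N$.*

A rule may ignore examples and leave states unused. The theorem therefore holds for all $n$ and $L$ with $\max(n,N)$ and $\max(L,\log^6N)$ in their place. In particular, **if $n=O(N)$ and $L=o(\sqrt N)$, then the overlap of every symmetric rule tends to zero.** This is the conjectured statement.

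For $r\in(0,1)$, let $n_*(N,L)$ be the least $n$ for which some symmetric rule with $L$ states has $\mathbb ER\ge r$. Write
$$h=\lceil 2\log N/\log L\rceil .$$

**Theorem 2.3.** *Fix $r\in(0,1)$ and a nonconstant link $\rho$. There are $c,C>0$ such that, for all large $N$ and all $L\ge\log^6N$,*
$$c\Big(N+\frac{N^{3/2}}L\Big)\le n_*(N,L)\le C\,64^{h}\Big(N+\frac{N^{3/2}}L\Big).$$

The factor $64^h$ is $N^{o(1)}$ throughout this range. It is bounded if $L\ge N^\eta$ for a fixed $\eta>0$. Theorem 2.2 is proved in Section 6 and Theorem 2.3 in Section 7.

*Remark 1.* Definition 2.1 imposes no locality, smoothness or computational restriction. The register may record the histogram of the pairs $(J_i,x_i)$ at every past step, and every update may depend on this record. The only restriction is that the rule cannot refer to a coordinate by its index.

### 2.1. The origin of the cube root

Here is an informal picture. Group the coordinates by their state, and place each group at the mean of its teacher weights, a point of $[-1,1]$. Learning means moving a constant fraction of the mass a constant distance from the origin.

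An example can split a group into two parts at distance about $\ell=N^{-1/2}$. Merging groups only pulls mass inward. As there are at most $L$ groups, $n$ examples provide at most $nL$ splits. In the overhang problem, spreading mass over a unit distance takes order $\ell^{-3}$ moves of length $\ell$. This suggests that $nL$ must be at least of order $N^{3/2}$.

The difficulty is that a group of $s$ coordinates also fluctuates by about $s^{-1/2}$ when it is split, which can be much larger than $\ell$. A rule that could observe these fluctuations would learn quickly by keeping the favorable ones. The main step of the proof shows that no rule can exploit them.

# Part 2. Examples

We first apply Theorem 2.2 to common optimizers, and then give two constructions. Both constructions use the Hebbian signal $u_t=y_tx_t$. Given $\theta$, the signs $(u_{t,i})_{t\ge1}$ are i.i.d. with mean $\beta\theta_i$, where
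$$\beta=\frac2{\sqrt N}\,\mathbb E[Z_0\rho(Z_0)],\qquad Z_0=\frac1{\sqrt N}\sum_{i}x_{1,i}.$$
For a fixed nonconstant link, the central limit theorem shows that $\beta\sqrt N$ has a positive limit.

## 3. Finite-precision optimizers

### 3.1. Model and background

Suppose that coordinate $i$ stores $b$ bits, shared between its weight $w_i$ and any momentum, second-moment or error-feedback variables. At each step the optimizer computes, exactly, some symmetric functions of the coordinates. Typical ones are the prediction $\langle w,x\rangle$, the gradient norm and a common scale factor. Each coordinate is then updated by the same formula, using these quantities, the label, its own input and its own bits. The result is rounded, deterministically or with independent randomness.

With an i.i.d. initialization, this is a symmetric rule with $L=2^b$. The description covers the perceptron algorithm, SGD, sign-based methods and Adam, with any loss, gradient clipping and adaptive step-size schedule. It does not cover formats that attach a separate scale to each small block of coordinates.

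### 3.2. Analysis

Theorem 2.2 immediately gives the following.

**Corollary 3.1.** *Fix $\alpha,\eta>0$. If such an optimizer reaches expected test accuracy $\frac12+\eta$ from $\alpha N$ examples, then $b\ge\frac12\log_2N-O_{\alpha,\eta}(1)$.*

Thus no division of the bits between weights and optimizer state, and no elementwise number format, gives dimension-free precision at a linear sample size. This is so even though the teacher needs only one bit per weight.

## 4. Nested counters

Our matching rule builds on the recursion without a stack from [5]. Each coordinate runs a random walk whose steps are the outcomes of shorter walks. A coordinate waits until the clock calls its current position, so it need not remember that position while it runs the shorter walk. We spend about half of the states on an ordinary counter at the innermost level, which gives the factor $1/L$.

**Proposition 4.1.** *Let $N$ be large, $L\ge\log^6N$, $1\le A\le N$ and $\delta\in(0,1)$. There is a symmetric rule with $L$ states, whose register is only a clock, that uses at most*
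$$20\cdot64^h\,\delta^{-1}\big(A^2+A^3/L\big)$$
*examples and has $\mathbb ER\ge(1-\delta)\tanh(\beta A)$.*

Suppose that the link is nonconstant, $L\ge N^\eta$ and $N\le n\le N^{3/2}/L$. Then $L^2\le n$, so we may take $\delta=1/2$ and $A=c_\eta(nL)^{1/3}$. Hence the overlap bound of Theorem 2.2 is attained up to a constant on this whole range. At $n=N$ the best overlap has order $(L/\sqrt N)^{1/3}$, compared with $L/\sqrt N$ for clipped Hebbian learning.

## 5. Rules without symmetry

A rule that can name coordinates can pool their bits into long counters and serve the coordinates in turn. This elementary device disproves the conjecture in its unrestricted form.

**Proposition 5.1.** *Fix $r\in(0,1)$ and a nonconstant link. For large $N$ and every $L\ge2$, there are an initial state and a deterministic, time-independent update $J_t=f(J_{t-1},x_t,y_t)$ on $[L]^N$ with the following property. After*
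$$O\big(N(1+\log N/\log L)\big)$$
*examples, the estimate $\hat\theta_i=2\cdot\mathbf 1\{J_i>L/2\}-1$ has $\mathbb ER\ge r$.*

In particular, $L=N^\eta$ suffices with $O_\eta(N)$ examples. The argument in [10] against $L=2$ asks each update to improve the overlap on average over all teachers with the current overlap. Our rule uses some weights as workspace and is not subject to that requirement. We do not prove that its logarithmic factor is necessary.

# Part 3. Proofs

## 6. Proof of Theorem 2.2

We first use symmetry to reshuffle the teacher after every example. We then compare the summary statistics with an explicit recursion, restarted every $N/\log^2N$ steps, and bound that recursion deterministically.

**Notational remark.** Here and in Section 8, $c,C>0$ and the constants in $O(\cdot)$ are absolute. Set
$$\tau=\frac{nL}{N^{3/2}},\qquad \varepsilon=\sqrt{\frac LN}\,\log N,\qquad k=\Big\lceil\frac N{\log^2N}\Big\rceil .$$
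Since $|R|\le1$ and $\tau\ge N^{-1/2}$, we may assume that $N$ is large and that $\tau$ is below a small absolute constant. Then $L\le\sqrt N$, $n\le N^{3/2}$ and $\varepsilon\le\tau$.

We will use the following consequence of $e^y\le1+2y$ on $[0,1]$. If $Y_1,\dots,Y_j\in[0,B]$ are adapted and have conditional means at most $a$, then
$$\mathbb P\Big(\sum_sY_s>3ja\Big)\le e^{-ja/B}.\tag{6.1}$$

### 6.1. Shuffling the teacher

The nonempty level sets of $J_t$ are called *classes*. Let $\Pi_t$ be the orthogonal projection of $\mathbb R^N$ that averages over each class. Its rank is at most $L$.

By induction, the law of $(\theta,J_t,\Gamma_t)$ is invariant under simultaneous permutations of $\theta$ and $J_t$. Apply this to the permutations that fix a given value of $J_t$. It follows that, given $(J_t,\Gamma_t,\Pi_t\theta)$, the teacher is uniform among the sign vectors with the same class averages.

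Define the *shuffled process* by $\theta_0=\theta$, $m_t=\Pi_t\theta_t$, and the following step at time $t\ge1$:

- draw $\theta_t$ uniformly from $\{\vartheta\in\{\pm1\}^N:\Pi_{t-1}\vartheta=m_{t-1}\}$;
- draw an example from the teacher $\theta_t$, and apply $\mathsf K$.

The first operation preserves the joint law of the teacher and the learner. By induction, $(\theta_t,J_t,\Gamma_t)$ therefore has the law of the original triple at each fixed $t$. We work with the shuffled process from now on, and bound $\|m_n\|$.

### 6.2. One step

Fix an averaging projection $\Pi$ with at most $L$ classes and a vector $m\in\Pi\{\pm1\}^N$. Let $\vartheta$ be uniform among the sign vectors with $\Pi\vartheta=m$. For $u\in\{\pm1\}^N$, set
$$p(u)=\mathbb E\,\rho\big(\langle\vartheta,u\rangle/\sqrt N\big).$$
Let $\nu_u$ be the law of $\vartheta$ reweighted by $\rho(\langle\vartheta,u\rangle/\sqrt N)/p(u)$, with no reweighting if $p(u)=0$. Write its mean as $m+D(u)$.

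By the symmetry of $\rho$, the label is a fair sign independent of the teacher and of $u=yx$. Bayes' rule now gives another way to perform a step of the shuffled process:

- draw $u$ with density $2p$ relative to the uniform measure;
- draw a fair sign $y$ and update the learner with the example $(yu,y)$;
- draw the new teacher from $\nu_u$.

We approximate $p$ and $D$ as follows. Let $\Psi(\mu,v)=\mathbb E\rho(\mu+\sqrt v\,G)$ for a standard Gaussian $G$. For $\tilde m$ in the range of $\Pi$, put
$$\mu=\frac{\langle m,u\rangle}{\sqrt N},\qquad\tilde\mu=\frac{\langle\tilde m,u\rangle}{\sqrt N},\qquad\tilde v=\max\Big(\frac12,\,1-\frac{\|\tilde m\|^2}N\Big),$$
$$\tilde p=\Psi(\tilde\mu,\tilde v),\qquad g=\frac{\partial_\mu\Psi(\tilde\mu,\tilde v)}{\tilde p}\ge0,\qquad\tilde D_i=\frac g{\sqrt N}\,(1-\tilde m_i^2)_+\,(u-\Pi u)_i .\tag{6.2}$$
Since $\tilde p(u)+\tilde p(-u)=1$, the positive function $2\tilde p$ is also a probability density. Note that $\Pi D=\Pi\tilde D=0$.

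Call $(\Pi,m,\tilde m)$ *regular* if
$$\|m\|^2,\ \|\tilde m\|^2\le10^{-3}N\qquad\text{and}\qquad\|m-\tilde m\|\le\varepsilon\sqrt N .$$
Call $u$ *typical* if
$$|\mu|,\ |\tilde\mu|\le\tfrac14\sqrt{\log N},\qquad|\mu-\tilde\mu|\le\varepsilon\log N,\qquad\|\Pi u\|\le\varepsilon\sqrt N .$$
Finally, set $W=\exp(2\max(\mu^2,\tilde\mu^2))$ and $\zeta=\varepsilon+|\mu-\tilde\mu|$. A typical $u$ has $W\le N^{1/8}$.

**Lemma 6.1.** *Let $(\Pi,m,\tilde m)$ be regular, and let $\mathbb E_u$ denote the uniform average over $u$.*

1. *A uniform $u$ is typical except with probability $N^{-20}$. Also, $\mathbb E_uW^8\le C$ and $\mathbb E_u\zeta^4\le C\varepsilon^4$.*
2. *For typical $u$, we have $g\le CW$, $\ |p-\tilde p|\le C\zeta$ and $\|D-\tilde D\|\le CW^2\zeta$.*
3. *We have $\mathbb E_u[2p^2/\tilde p]\le1+C\varepsilon^2$.*
4. *For typical $u$ and all $w\in\mathbb R^N$, we have $\int e^{\langle w,\vartheta-m-D\rangle}\,d\nu_u(\vartheta)\le e^{C\|w\|^2\log N}$.*

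The proof is in Section 8.

### 6.3. Tracking the summary statistics

Set $\tilde m_0=m_0$, and for $t\ge1$ define
$$\hat m_t=\Pi_t(\tilde m_{t-1}+\tilde D_t),\qquad\tilde m_t=\begin{cases}m_t&\text{if }k\text{ divides }t,\\ \hat m_t&\text{otherwise.}\end{cases}$$
A subscript $t$ on $p,\tilde p,g,D,\tilde D$ means evaluation at $(\Pi_{t-1},m_{t-1},\tilde m_{t-1})$ and $u_t$. Step $t$ is *good* if this triple is regular and $u_t$ is typical for it. Let $\mathcal A_t$ be the event that steps $1,\dots,t$ are good.

**Lemma 6.2.** *For every $t\ge1$,*
$$\mathbb P\big(\mathcal A_t,\ \|m_t-\hat m_t\|>\varepsilon\sqrt N\big)\le N^{-10}.$$

*Proof.* Let $t_0$ be the largest multiple of $k$ strictly below $t$, and condition on the whole history up to $t_0$. For $t_0<s\le t$, write $\theta_s=m_{s-1}+D_s+\xi_s$. Then $m_t-\hat m_t=a_t+b_t$, where $a_{t_0}=b_{t_0}=0$ and
$$a_s=\Pi_s(a_{s-1}+D_s-\tilde D_s),\qquad b_s=\Pi_s(b_{s-1}+\xi_s).$$
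The vectors $a_{s-1},b_{s-1}$ lie in the range of $\Pi_{s-1}$, while $D_s,\tilde D_s,\xi_s$ lie in its kernel.

*The drift error.* This orthogonality gives $\|a_t\|^2\le\sum_s\|D_s-\tilde D_s\|^2$. Let
$$Y_s=\|D_s-\tilde D_s\|^2\,\mathbf 1\{\text{step }s\text{ is good}\}.$$
By Lemma 6.1(2), $Y_s\le C\varepsilon^2N^{1/2}\log^2N$. The conditional density of $u_s$ is at most $2$. Hence Lemma 6.1(1) and Cauchy–Schwarz bound the conditional mean of $Y_s$ by $C\varepsilon^2$. By (6.1), except with probability $\exp(-N^{1/2}/\log^4N)$, the event $\mathcal A_t$ implies
$$\|a_t\|^2\le3Ck\varepsilon^2\le\varepsilon^2N/4 .$$

*The noise.* Future partitions depend on past noise through the examples. To remove this dependence, let $\tilde{\mathbb P}$ be the law under which each $u_s$, for $t_0<s\le t$, is drawn with density $2\tilde p_s$. The other two operations of each step are unchanged.

In this time interval, $\tilde m_{s-1}$ is a function of the history at $t_0$ and of the later examples and learner states. Thus, under $\tilde{\mathbb P}$, the sequence $(u_s,y_s,J_s,\Gamma_s)_{t_0<s\le t}$ can be generated first, without drawing any teachers. Condition on this sequence. All the projections are now fixed, and the teachers are drawn successively from the laws $\nu_{u_s}$. The $\xi_s$ are martingale differences, and whether step $s$ is good is known before $\theta_s$ is drawn.

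Take a unit vector $w_t$ in the range of $\Pi_t$, and define $w_{s-1}=\Pi_{s-1}w_s$ backwards in time. Orthogonality gives
$$\langle w_t,b_t\rangle=\sum_{s}\langle w_s-w_{s-1},\xi_s\rangle,\qquad\sum_s\|w_s-w_{s-1}\|^2\le1 .$$
Apply Lemma 6.1(4) at each good step, followed by Chernoff's bound. The conditional probability that $\mathcal A_t$ holds and $\langle w_t,b_t\rangle>\varepsilon\sqrt N/4$ is then at most
$$e^{-c\varepsilon^2N/\log N}=e^{-cL\log N}.$$
The unit sphere of the range of $\Pi_t$ has a $\frac12$-net with at most $5^L$ points. Hence the event $E=\mathcal A_t\cap\{\|b_t\|>\varepsilon\sqrt N/2\}$ satisfies $\tilde{\mathbb P}(E)\le5^Le^{-cL\log N}$.

The likelihood ratio of $\mathbb P$ to $\tilde{\mathbb P}$ is $\Lambda=\prod_sp_s/\tilde p_s$. Successive conditioning and Lemma 6.1(3) yield
$$\tilde{\mathbb E}[\Lambda^2\mathbf 1_{\mathcal A_t}]\le(1+C\varepsilon^2)^k\le e^{2CL}.$$
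By Cauchy–Schwarz, $\mathbb P(E)^2\le e^{2CL}5^Le^{-cL\log N}$. Since $L\ge\log^6N$, this and the bound on the drift error prove the lemma. ∎

### 6.4. Moving mass

Consider three operations on a vector in $\mathbb R^N$.

- An *averaging* applies the averaging projection of some partition.
- A *move of length $\ell$* changes some coordinates and preserves their sum. Their old and new values must all lie in one interval of length $\ell$.
- A *perturbation of size $e$* adds a vector of norm at most $e\sqrt N$.

**Lemma 6.3.** *Suppose that $z\in[-2,2]^N$ is obtained from $0$ by finitely many averagings, moves of lengths $\ell_j$ and perturbations of sizes $e_j$, in any order. Then*
$$\frac{\|z\|^2}N\le\Big(\sum_j\ell_j^3\Big)^{2/3}+4\sum_je_j .$$

This is a version of the overhang bound of [15], with unequal lengths and errors. It is proved in Section 8.

***Proof of Theorem 2.2.*** With probability at least $1-N^{-5}$, all of the following hold:

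- (a) $\|m_0\|\le\varepsilon\sqrt N$;
- (b) every step $t\le n$ that starts from a regular triple is good;
- (c) for every $t\le n$, the event $\mathcal A_t$ implies $\|m_t-\hat m_t\|\le\varepsilon\sqrt N$;
- (d) the sum of $g_t^3$ over the good steps $t\le n$ is at most $Cn$.

Statement (a) is the bound on $\|\Pi u\|$ in Lemma 6.1(1), since $\theta_0$ is uniform and independent of $J_0$. Statements (b) and (c) follow from Lemmas 6.1(1) and 6.2 by union bounds. For (d), the summands are at most $CN^{3/8}$ and have bounded conditional means, so (6.1) applies.

On this event we prove $\mathcal A_n$ by induction. Suppose that $\mathcal A_t$ holds, which is vacuous for $t=0$, and let $s\le t$. The vector $\tilde m_{s-1}$ is constant on each class. By (6.2), adding $\tilde D_s$ therefore consists of at most $L$ moves of length $2g_s/\sqrt N\le1$. Entries of absolute value at least $1$ are not moved, so all entries stay in $[-2,2]$.

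It follows that both $\tilde m_t$ and $m_t$ are obtained from $0$ by averagings, by moves with
$$\sum_j\ell_j^3\le8LN^{-3/2}\sum_{s\le t}g_s^3\le C\tau,$$
and by at most $n/k+2$ perturbations of size $\varepsilon$. These perturbations account for the initial vector, the restarts, and the final passage from $\hat m_t$ to $m_t$. Since $n\ge N$ and $\sqrt L\ge\log^3N$,
$$(n/k+2)\,\varepsilon\le3n\sqrt L\,N^{-3/2}\log^3N\le3\tau .$$
Lemma 6.3 now gives
$$\|m_t\|^2,\ \|\tilde m_t\|^2\le C\tau^{2/3}N.\tag{6.3}$$
As $\tau$ is small, (6.3) and (c) show that the triple at time $t$ is regular. If $t<n$, then (b) gives $\mathcal A_{t+1}$. This completes the induction and proves (6.3) at time $n$. In particular, $\mathbb E\|m_n\|^2\le C\tau^{2/3}N$.

Given $(J_n,\Gamma_n,m_n)$, the teacher is uniform subject to its class averages. So $R$ has conditional mean $\langle\hat\theta,m_n\rangle/N$. By (8.2) below, its conditional variance is at most $2/N$. Hence
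$$\mathbb ER^2\le\frac{\mathbb E\|m_n\|^2+2}N\le C\tau^{2/3}.$$

Under the same conditioning, a fresh input $x$ has label $1$ with probability $p(x)$. No prediction is correct with probability greater than $\frac12+\mathbb E_x|p(x)-\frac12|$. When (6.3) holds, apply Lemma 6.1 with $\tilde m=m=m_n$. Since $|\tilde p-\frac12|\le C|\mu|$, it gives
$$\mathbb E_x\big|p(x)-\tfrac12\big|\le C\|m_n\|/\sqrt N+C\varepsilon+N^{-20}\le C\tau^{1/3}.$$
The exceptional event adds at most $N^{-5}$. ∎

## 7. Proofs for the two constructions

***Proof of Proposition 4.1.*** Every coordinate $i$ runs the same clocked automaton on its signs $u_{t,i}$, so the rule is symmetric. Let $\gamma=(1+\beta)/(1-\beta)$. An *$(a,T,S)$-routine* is a clocked automaton with at most $S$ states that reads $T$ signs and returns $o\in\{-1,0,1\}$, where
$$\mathbb P(o=\theta_i\mid\theta)=\gamma^a\,\mathbb P(o=-\theta_i\mid\theta),\qquad\mathbb P(o\ne0\mid\theta)\ge\tfrac12 .$$

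A walk from $0$ with i.i.d. $\pm1$ steps reaches $\pm K$ in expected time at most $K^2$. For unbiased steps the expectation is $K^2$. For steps of mean $\tanh\eta\ne0$, Wald's identity gives $K\tanh(K\eta)/\tanh\eta\le K^2$.

Run the walk of the signs for $2K^2$ steps, absorbing it at $\pm K$. Return the sign of the barrier reached, or $0$ if neither is reached. This is a $(K,2K^2,2K+1)$-routine. Indeed, reflecting paths gives the ratio $\gamma^K$, and Markov's inequality gives the probability of absorption.

Next we turn an $(a,T,S)$-routine into a $(Ka,\,8K^3T,\,S+4K+2)$-routine. Run a walk on $\{-K,\dots,K\}$, absorbed at its ends, whose steps are outputs of the given routine. Divide time into $4K^2$ sweeps. Each sweep has one slot of length $T$ for each interior position.

A waiting coordinate stores its position and a flag, which is cleared at the start of each sweep. During the slot for position $j$, the unflagged coordinates at $j$ run the inner routine. They do not store $j$, which is determined by the clock. At the end of the slot they wait at $j+o$ with their flags set. This uses $S+2(2K+1)$ states and at most $8K^3T$ examples.

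Each unabsorbed coordinate takes exactly one step per sweep, and these steps are i.i.d. because they use fresh examples. A step is nonzero with probability at least $\frac12$, so absorption takes at most $2K^2$ sweeps in expectation. Markov's inequality and reflection again give the two required properties.

Let $K_0=\lfloor L/4\rfloor$. If $A\le K_0$, use a single walk with $K=\lceil A\rceil$, which reads at most $8A^2$ examples. Otherwise, start from the walk with barrier $K_0$ and apply the construction $h$ times, with
$$K=\lceil(A/K_0)^{1/h}\rceil\le2N^{1/h}\le2\sqrt L .$$
The resulting routine has $a\ge A$. For large $N$ we have $h\le\log N\le L^{1/6}$, so it uses at most $L/2+1+10L^{2/3}\le L$ states. Its duration is at most
$$2K_0^2(8K^3)^h\le10\cdot64^hA^3/L .$$

In either case, run the outermost walk $\lceil1/\delta\rceil$ times longer, so that $\mathbb P(o=0)\le\delta$. Taking $\hat\theta_i=o$ gives
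$$\mathbb ER\ge(1-\delta)\,\frac{\gamma^A-1}{\gamma^A+1}\ge(1-\delta)\tanh(\beta A).\qquad∎$$

***Proof of Theorem 2.3.*** For the upper bound, apply Proposition 4.1 with $\delta=(1-r)/2$ and $A$ a large multiple of $\sqrt N$.

For the lower bound, the mutual information satisfies $I(\theta;\hat\theta)\le n\log2$, since the inputs are independent of $\theta$. For fixed $\hat\theta$ and uniform $\theta$, we have $\mathbb Ee^{\lambda\langle\hat\theta,\theta\rangle}\le e^{\lambda^2N/2}$. The variational formula for relative entropy thus gives $(\mathbb ER)^2\le2n\log2/N$, so $n_*\ge cN$. Theorem 2.2 gives $\max(n_*,N)\ge cN^{3/2}/L$. Together these prove the claim. ∎

***Proof of Proposition 5.1.*** Let $\delta=(1-r)/5$ and $s=\lceil2\beta^{-2}\log(1/\delta)\rceil=O(N)$. Reserve $\lceil\delta N\rceil$ coordinates as workspace. They hold at least $\delta N\lfloor\log_2L\rfloor$ bits. This is enough for a clock counting up to $sN$ and for
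$$M\ge\min(N,\ cN\log L/\log N)$$
counters with range $\{0,\dots,s\}$.

Process the other coordinates in groups of at most $M$. For each group, count the positive values of $u_{t,i}$ over the next $s$ examples. Set $J_i$ to $L$ or $1$ according to the majority, and clear the counters. Stop updating after the last group, having used at most $s\lceil N/M\rceil$ examples. The update is independent of time because the clock is part of $J$.

By Hoeffding's inequality, each processed coordinate is wrong with probability at most $\delta$. Hence $\mathbb ER\ge1-4\delta-2/N\ge r$. ∎

## 8. Proofs of technical lemmas

Let $\phi_v$ be the centered Gaussian density of variance $v$. We use two classical facts.

**Fact 8.1** (see [16]). *A hypergeometric variable is distributed as a sum of independent Bernoulli variables. If $B$ is a sum of independent Bernoulli variables with variance $\sigma^2>0$, then its distribution function is uniformly within $C/\sigma$ of that of $\mathcal N(\mathbb EB,\sigma^2)$. Moreover, $|\mathbb P(B=j)-\phi_{\sigma^2}(j-\mathbb EB)|\le C/\sigma^2$ for every integer $j$.*

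**Fact 8.2** ([9]). *If the entries of a fixed vector are permuted uniformly and independently within each class, then the resulting vector $\vartheta$ is negatively associated. In particular, $\mathbb E\prod_if_i(\vartheta_i)\le\prod_i\mathbb Ef_i(\vartheta_i)$ for nonnegative $f_i$ that are all nondecreasing or all nonincreasing.*

***Proof of Lemma 6.1.*** *Item 1.* For uniform $u$, the variables $\mu$ and $\tilde\mu$ are sub-Gaussian with variance proxy $10^{-3}$. Their difference has variance proxy $\varepsilon^2$. This gives the moment bounds, and shows that the first two conditions of typicality fail with probability $O(N^{-31})$.

For a class $Q$, let $n_Q$ be its size, and let $m_Q$ and $\bar u_Q$ be the averages of $m$ and $u$ over it. Then $\|\Pi u\|^2=\sum_Qn_Q\bar u_Q^2$. Each of the at most $L$ summands exceeds $\log^2N$ with probability at most $2e^{-\log^2N/2}$. This handles the last condition.

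*Item 2.* As $0\le\rho\le1$, the functions $\Psi$ and $\partial_\mu\Psi$ are bounded and Lipschitz on $\mathbb R\times[\frac12,2]$, with absolute constants. As $\rho\ge\frac12$ on $[0,\infty)$, we also have $\Psi(\mu,v)\ge ce^{-2\mu^2}$ there. Thus $\tilde p\ge c/W$ and $g\le CW$ for every $u$.

Let $Z=\langle\vartheta,u\rangle/\sqrt N=\sum_QZ_Q$, where $Z_Q$ is the contribution of class $Q$. The $Z_Q$ are independent, and $\mathbb EZ=\mu$. Singleton classes contribute no variance. For the other classes, the formula for sampling without replacement gives
$$\operatorname{Var}Z_Q=\frac1N\,\frac{n_Q^2}{n_Q-1}\,(1-m_Q^2)(1-\bar u_Q^2).$$
Hence $v=\operatorname{Var}Z$ differs from $1-\|m\|^2/N$ by at most $(2L+\|\Pi u\|^2)/N$. For typical $u$, it follows that $|v-\tilde v|\le C\varepsilon$ and $v\in[\frac12,2]$.

Put $\Delta=4/\sqrt N$. Up to an additive constant, $Z_Q$ is $\Delta$ times the hypergeometric variable $\#\{i\in Q:\vartheta_i=u_i=1\}$. By Fact 8.1, we may represent $Z_Q$ as a constant plus $\Delta\sum_jB_{Q,j}$, with all the Bernoulli variables independent. Since $\rho$ is monotone and bounded, the same fact gives $p=\Psi(\mu,v)+O(N^{-1/2})$. Using $W\le N^{1/8}$, we obtain
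$$|p-\tilde p|\le C\zeta,\qquad p\ge c/W.\tag{8.1}$$

Let $B$ be one of the Bernoulli variables and let $Z'=Z-\Delta B$. Then
$$\operatorname{Cov}(\Delta B,\rho(Z))=\Delta\operatorname{Var}(B)\,\mathbb E[\rho(Z'+\Delta)-\rho(Z')].$$
The variable $Z'$ has mean $\mu+O(\Delta)$ and variance $v+O(\Delta^2)$. By Fact 8.1, it gives mass $\Delta\phi_v(s-\mu)+O(1/N)$ to each point $s$ of its lattice. The increments of $\rho$ along this lattice are nonnegative and sum to at most $1$, and $\phi_v$ is Lipschitz. Consequently,
$$\mathbb E[\rho(Z'+\Delta)-\rho(Z')]=\Delta\int\phi_v(s-\mu)\,d\rho(s)+O(1/N)=\Delta\big(\partial_\mu\Psi(\mu,v)+O(N^{-1/2})\big).$$
Summing over the Bernoulli variables of one class gives
$$\operatorname{Cov}(Z_Q,\rho(Z))=\operatorname{Var}(Z_Q)\,\big(\partial_\mu\Psi(\mu,v)+O(N^{-1/2})\big).$$

On $Q$, the entry $D_i$ depends only on $u_i$, and these entries sum to zero. So $D$ is a multiple of $u-\Pi u$ on $Q$. If $u$ is constant on $Q$, then $D$ and $\tilde D$ both vanish there. Otherwise the multiple is determined by the identity
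$$N^{-1/2}\sum_{i\in Q}u_iD_i=\operatorname{Cov}(Z_Q,\rho(Z))/p .$$
We find, for $i\in Q$,
$$D_i=\frac{g_Q}{\sqrt N}\,\frac{n_Q}{n_Q-1}\,(1-m_Q^2)(u_i-\bar u_Q),\qquad g_Q=\frac{\partial_\mu\Psi(\mu,v)+O(N^{-1/2})}p .$$
By (8.1), $|g_Q-g|\le CW^2\zeta$. Since $s\mapsto(1-s^2)_+$ is Lipschitz,
$$|D_i-\tilde D_i|\le\frac C{\sqrt N}\Big(W^2\zeta+W|m_i-\tilde m_i|+\frac W{n_Q-1}\Big).$$
Square and sum over $i$. Regularity and the bound $\sum_{Q:\,n_Q\ge2}n_Q/(n_Q-1)^2\le2L$ give $\|D-\tilde D\|\le CW^2\zeta$.

*Item 3.* Since $2p$ and $2\tilde p$ are densities,
$$\mathbb E_u[2p^2/\tilde p]=1+2\,\mathbb E_u[(p-\tilde p)^2/\tilde p].$$
Typical $u$ contribute at most $C\,\mathbb E_u[W\zeta^2]\le C\varepsilon^2$ to the last term. By Cauchy–Schwarz, the others contribute at most $CN^{-10}(\mathbb E_uW^2)^{1/2}\le C\varepsilon^2$.

*Item 4.* Split $w$ into its positive and negative parts. Cauchy–Schwarz, Fact 8.2 and Hoeffding's lemma give, under the unweighted law and for any $\Pi$ and $m$,
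$$\mathbb Ee^{\langle w,\vartheta-m\rangle}\le\Big(\mathbb Ee^{2\langle w_+,\vartheta-m\rangle}\,\mathbb Ee^{-2\langle w_-,\vartheta-m\rangle}\Big)^{1/2}\le e^{\|w\|^2}.\tag{8.2}$$
By (8.1), the density of $\nu_u$ relative to this law is at most $N$. For a unit vector $w$, it follows that
$$\nu_u\big(|\langle w,\vartheta-m\rangle|>s\big)\le\min\big(1,\,2Ne^{-s^2/4}\big)\le2e^{-cs^2/\log N}.$$
A variable with this tail has, after centering, moment generating function at most $e^{C\lambda^2\log N}$ [20, Proposition 2.5.2 and Lemma 2.6.8]. This is the claim. ∎

***Proof of Lemma 6.3.*** For a probability measure $\nu$, let $U_\nu(a)=\int|s-a|\,d\nu(s)$. For a vector $z$, let $U_z(a)=N^{-1}\sum_i|z_i-a|$. Alongside the current vector $z$, we maintain a finitely supported, centered measure $\nu$ such that
$$U_z\le U_\nu+e,\tag{8.3}$$
where $e$ is the total size of the perturbations so far. Initially $\nu=\delta_0$.

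An averaging can only decrease $U_z$. A perturbation increases it by at most its size. In both cases we leave $\nu$ unchanged.

For a move in an interval $I$, send each atom of $\nu$ in $I$ to the two endpoints of $I$, preserving its mass and mean. Call the result $\nu'$. The function $U_{\nu'}$ equals $U_\nu$ outside the interior of $I$ and is affine on $I$. The move leaves $U_z$ unchanged outside the interior of $I$, and the new $U_z$ is convex. So (8.3) holds with $\nu'$.

It remains to bound the second moment of the final measure. For independent $X,X'\sim\nu$, define
$$\mathsf M(\nu)=\mathbb EX^2=\int\big(U_\nu(a)-|a|\big)\,da,\qquad\mathsf S(\nu)=\mathbb E|X-X'|=\frac12\int\big(1-U_\nu'(a)^2\big)\,da .$$
Consider a move in an interval $I$ of length $\ell$ and midpoint $a_0$. Let $F=U_{\nu'}-U_\nu$, which vanishes outside the interior of $I$. Since $U_{\nu'}$ is affine on $I$,
$$\mathsf S(\nu')-\mathsf S(\nu)=\frac12\int_I(F')^2,\qquad\mathsf M(\nu')-\mathsf M(\nu)=\int_IF=-\int_I(a-a_0)F'(a)\,da .$$
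By Cauchy–Schwarz,
$$\mathsf M(\nu')-\mathsf M(\nu)\le\Big(\frac{\ell^3}6\,\big(\mathsf S(\nu')-\mathsf S(\nu)\big)\Big)^{1/2}.$$
Sum over the moves and apply Cauchy–Schwarz again. The final measure satisfies $\mathsf M^2\le\frac16\,\mathsf S\sum_j\ell_j^3$. Since $\mathsf S\le\sqrt{2\mathsf M}$, we get $\mathsf M\le(\sum_j\ell_j^3)^{2/3}$.

Finally, $\int_{-2}^2(|s-a|-|a|)\,da=s^2$ for $|s|\le2$, and $U_\nu(a)\ge|a|$ for all $a$. Integrating (8.3) over $[-2,2]$ therefore gives $\|z\|^2/N\le\mathsf M+4e$. ∎
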